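\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\dTV}{d_{TV}}

\title{A Short Proof that Model-Selective Causal Estimators\\ Are Discontinuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal estimate obtained by selecting one structural causal model can change abruptly when the data barely change. \citet{bellot2026} formalized this as a discontinuity theorem for \emph{model-selective} estimators, arguing through a density-dependent perturbation of a Gaussian back-door model. We give an elementary proof for each of the two selection rules considered there. A rule that maximizes posterior mass has only countably many possible outputs, so the intermediate value theorem forces a jump unless the rule is constant. A rule that maximizes fit jumps because one treatment value can be relabelled as another on an event of arbitrarily small probability. The two arguments are independent, take a few lines each, and allow arbitrary tie-breaking. Neither needs a back-door set or an identification formula. We also state two provisos that the original statement leaves implicit, and show that it is false without them.
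\end{abstract}

\section{Introduction}

A common way to predict the outcome of an intervention is to fit a causal model and read the answer off that model. One would like the answer to vary little when the data vary little.

Identifiability gives no such guarantee. The effect itself may be a discontinuous function of the observational distribution \citep{robins1997,robins2003,maclaren2019}. \citet{bellot2026} calls this the first layer of instability, and identifies a second layer that comes from reducing a posterior over models to a number. The main theorem of that paper, its Theorem~3, says that estimators reporting the effect of a single best model are discontinuous in total variation.

Our contribution is a simpler proof of that theorem. The original proof builds two models with nearby distributions and distant effects, using a reduction to the back-door diagram, a Gaussian outcome, a perturbation defined through the treatment density, and two passages to the limit under an integral. When ``best'' means largest posterior mass, no such construction is needed: a probability measure has countably many atoms, and a continuous function on an interval with countably many values is constant. When ``best'' means best fit, one substitution in the structural equations replaces the construction.

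\paragraph{Paper Outline} Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:select} makes the claim precise. Sec.~\ref{sec:mode} gives the theorem, and Sec.~\ref{sec:mean} contrasts it with posterior averaging. Sec.~\ref{sec:caveats} compares our proof with the original. Proofs are in Appendix~\ref{app:proofs}; the whole proof of the theorem is Appendix~\ref{app:main}.

\subsection{Preliminaries}
\label{sec:prelim}

Fix an acyclic causal diagram $\G$ on a finite set of variables $\V$, a treatment $X$, an outcome $Y\neq X$, and a treatment value $x$. A \emph{structural causal model} (SCM) compatible with $\G$ sets each $V\in\V$ by an equation $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$ \citep{pearl2009}. Here $\mathbf{Pa}_V$ are the parents of $V$ and $\mathbf U_V$ are latent variables. The latent variables are independent. Each $V$ has a private one, and two variables may share one only if a bi-directed edge joins them. A mechanism may ignore some of its arguments.

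Observed variables take values in $[0,1]$ and latent variables in finite-dimensional unit cubes; Remark~\ref{rem:unbounded} treats unbounded variables. The nonparametric class $\MM$ consists of the SCMs compatible with $\G$ whose mechanisms are continuous. A model $M$ has observational law $P_M$ and effect $\Psi(M)=\E_M[Y_x]$. The effect is \emph{identified at} $P$ if all $M\in\MM$ with $P_M=P$ have the same effect. We say that $P$ has \emph{imperfect overlap} if the density $p(x,z)$ vanishes on a set of covariate values $z$ of positive probability, the covariates being non-descendants of $X$.

Write $\dTV$ for total variation distance, $\dW$ for the $1$-Wasserstein distance, and $D$ for the diameter of $[0,1]^{\V}$. As in \citet{bellot2026}, a Borel prior $\Pi_0$ on $\MM$, a precision $n>0$, and any distribution $P$ on $[0,1]^{\V}$ define the Gibbs posterior
\begin{equation}
d\Pi_P=\frac{L_P}{Z_P}\,d\Pi_0,\qquad L_P(M)=e^{-n\,\dW(P,P_M)},\qquad Z_P=\int L_P\,d\Pi_0 .
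\end{equation}
An \emph{atom} is a model with $\Pi_0(\{M\})>0$. Continuity in $P$ is always meant at fixed $n$, so we index sequences by $k$.

\section{What does it mean to select a model?}
\label{sec:select}

\citet{bellot2026} uses the expression $\arg\max_M\Pi_P(M)$ in two senses. In Definition~4 and the proof of Theorem~3 there, it is the model of largest posterior mass, under a prior that charges individual models. In the examples on plug-in estimators, the prior is flat and the likelihood is maximized. We cover both.

\begin{definition}[Model-selective estimator]
An estimator is \emph{model-selective} if
\begin{equation}
\hat\Psi(P)=\Psi\big(\hat M(P)\big),\qquad \hat M(P)\in\arg\max_{M\in\MM}\ \pi(M)L_P(M),
\end{equation}
wherever the maximum is attained. It selects \emph{by mass} if $\Pi_0$ has an atom and $\pi(M)=\Pi_0(\{M\})$. It selects \emph{by fit} if $\pi\equiv1$. We call $\pi(M)L_P(M)$ the \emph{score} of $M$.
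\end{definition}

If $\Pi_0$ has no atom, every model has posterior mass zero. Maximizing mass then places no restriction on the selection, and a constant rule qualifies.

\begin{definition}[Jump]
An estimator $\hat\Psi$ \emph{jumps at} $P$ if there are $\Delta>0$ and distributions $Q_k$ such that
\[
\dTV(Q_k,P)\to0\qquad\text{and}\qquad |\hat\Psi(Q_k)-\hat\Psi(P)|\ge\Delta\quad\text{for all }k .
\]
\end{definition}

Theorem~3 of \citet{bellot2026} asserts that, for continuous variables with $X\in An_\G(Y)$ and under imperfect overlap, a model-selective estimator jumps at some $P$. Its proof takes the selected model to be the one that generated the data, and Sec.~6.1 of that paper confines the discussion to identified effects. The next two examples show that provisos of this kind cannot be omitted.

\begin{example}[The data must be able to change the estimate]
\label{ex:heavy}
Let $\Pi_0=(1-\eta)\delta_{M_0}+\eta\Pi'$, where $\Pi'$ is any prior and $0<\eta<(1-\eta)e^{-nD}$. For every $P$, the score of $M_0$ is at least $(1-\eta)e^{-nD}$ and every other score is at most $\eta$. Selection by mass is therefore constant, whatever the overlap.\qed
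\end{example}

\begin{example}[Identification cannot be dropped]
\label{ex:bow}
Let $\G$ consist of $X\to Y$ and $X\leftrightarrow Y$. Given $P$, select the model with shared latent variable $(U_1,U_2)\sim P$ and equations $X\leftarrow U_1$, $Y\leftarrow U_2$. It fits $P$ exactly, so this is selection by fit. The estimate is $\E_P[Y]$, which is continuous in total variation.\qed
\end{example}

\section{Model-selective summaries}
\label{sec:mode}

Once these two obstructions are excluded, the estimator always jumps.

\begin{theorem}[Discontinuity of model-selective estimators]
\label{thm:main}
Let $\hat\Psi$ be model-selective, with ties broken in any way.
\begin{enumerate}
\item[(a)] If $\hat\Psi$ selects by mass, then it jumps at some $P$ if and only if it is not constant. If two atoms have different effects, each identified at that atom's law, then $\hat\Psi$ is not constant for any sufficiently large $n$. If these two atoms both have maximal prior mass, every $n>0$ suffices.
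\item[(b)] Suppose that $\hat\Psi$ selects by fit, that $X\in An_\G(Y)$, and that the effect is identified at laws with an almost everywhere positive density. Then, for every $n>0$, $\hat\Psi$ jumps at some $P$ with imperfect overlap, and $P$ and all $Q_k$ are laws of models in $\MM$.
\end{enumerate}
\end{theorem}

For (a), we move along the segment between two distributions that receive different estimates. The estimate is always the effect of an atom, so it cannot pass through all intermediate values. For (b), we let the children of $X$ read $h(X)$ in place of $X$, where $h$ sends $x$ to another value $x'$ and is the identity outside a short interval. The data change only when $X$ falls in that interval, but $do(x)$ now acts as $do(x')$ did.

Part (a) assumes nothing about overlap. It applies even when the true effect is perfectly stable, as the following example shows.

\begin{example}[A randomized trial]
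\label{ex:trial}
Let $X$ be a fair coin and $x=1$. Put prior mass $1/2$ on each of the models $M_0\colon Y\leftarrow0$ and $M_1\colon Y\leftarrow X$. Under $P_t=(1-t)P_{M_0}+tP_{M_1}$ the true effect is $\E_{P_t}[Y\mid X=1]=t$. Since $\dW(P_t,P_{M_0})=t/2$ and $\dW(P_t,P_{M_1})=(1-t)/2$, selection by mass reports $0$ for $t<1/2$ and $1$ for $t>1/2$.\qed
\end{example}

One may also want the distributions in (a) to respect the diagram and to exhibit poor overlap. This takes only a different path.

\begin{proposition}[Location of the jump]
\label{prop:location}
For two atoms and $n$ as in Thm.~\ref{thm:main}(a), the distributions $P$ and $Q_k$ can be chosen to be laws of models in $\MM$. If the data-generating mechanism of $X$ is allowed to be merely measurable, they can in addition be chosen to give probability zero to a neighborhood of $X=x$.
\end{proposition}

\section{Effect-aligned summaries}
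\label{sec:mean}

The posterior does not itself jump. For contrast we record the standard bound \citep[cf.][]{stuart2010,sprungk2020}; it plays no part in the proof of Thm.~\ref{thm:main}. Following \citet{bellot2026}, a summary is \emph{effect-aligned} if it is a weakly continuous functional of the posterior law of $\Psi$.

\begin{proposition}[Stability of averaging]
\label{prop:stable}
For all $P$ and $Q$, $\dTV(\Pi_P,\Pi_Q)\le 2nD\,\dTV(P,Q)$. Hence every effect-aligned summary, including the posterior mean, is continuous in $P$.
\end{proposition}

\begin{example}[Example~\ref{ex:trial} continued]
The posterior mean at $P_t$ is $1/(1+e^{-n(t-1/2)})$, a smooth function of $t$. The posterior median agrees with the mode for $t\neq1/2$, so it jumps. Medians and quantiles, which \citet{bellot2026} lists among the stable summaries, therefore need a further condition such as uniqueness of the quantile.\qed
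\end{example}

\section{Comparison and caveats}
\label{sec:caveats}

The original proof has three steps. It passes to the diagram $Z\to X$, $\{X,Z\}\to Y$. It adds $A\exp(-k\,p(X,Z))$ to a Gaussian outcome, and controls the law by dominated convergence and the effect by the back-door formula and bounded convergence. It then takes each of these models to be a mode under its own law.

Our arguments do without the first step, which is not available in diagrams with no back-door set, such as the front-door diagram. Part (a) also does without the second step, while part (b) replaces it by a coupling bound and an exact identity. The third step is valid for selection by fit but not for selection by mass. Infinitely many distinct models have prior masses tending to zero, and all likelihoods lie in $[e^{-nD},1]$, so only finitely many of them can ever be modes. The counting argument avoids this difficulty because it needs just two selected models, which may be far apart.

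Three points about scope deserve mention.

First, the provisos in Thm.~\ref{thm:main} ask for nothing beyond what the original proof uses. If the generating model is selected, as assumed there, then two models with different effects make the estimator non-constant. In (b), identification serves only to ensure that the generating model's effect is the one reported.

Second, the identification hypothesis in (b) is consistent with imperfect overlap. In the back-door diagram, for instance, $\mu(s,z)=\E f_Y(s,z,U_Y)$ is continuous. A law with almost everywhere positive density determines $\mu$ almost everywhere, hence everywhere, and so determines $\Psi=\E\,\mu(x,Z)$ even if $p(x,\cdot)\equiv0$.

Third, the two parts describe different phenomena. In (b), the estimator reports the true effect and inherits its discontinuity, so the jump belongs to the first layer. In (a), selection creates the jump, as Example~\ref{ex:trial} shows. We do not revisit the quantitative bounds in Theorems~1, 2 and~4 of \citet{bellot2026}, on which the discontinuity theorem does not depend.

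\section{Conclusion}

Model-selective estimators are discontinuous for elementary reasons. Selection by mass maps a connected set of distributions to a countable set of effects. Selection by fit must track an effect that can be altered on an event of arbitrarily small probability. Neither reason depends on the form of the identifying functional.

\appendix

\section{Related Work}

The theorem, the posterior over SCMs, and the two classes of summaries are due to \citet{bellot2026}. We know of no other proof of the theorem. Figure~3 of that paper shows numerically a mode switching along a mixture of two nearly tied models. Our proof of (a) uses the same kind of path, together with the observation that countability makes a near tie between the endpoints unnecessary.

That a non-constant discrete choice on a connected space must be discontinuous is folklore. The instability of model selection, and its mitigation by averaging, were studied by \citet{breiman1996} and more recently by \citet{adrian2024}. The contrast between an unstable mode and a stable posterior is familiar in inverse problems \citep{bach2024}; for stability of the posterior see \citet{stuart2010} and \citet{sprungk2020}.

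Moving a parameter by changing a distribution on a rare event goes back at least to \citet{bahadur1956}. Local perturbations of a regression function are a standard source of lower bounds and impossibility results \citep{stone1980,bertanha2016}. \citet{maclaren2019} stress that a Fisher-consistent estimator of an identified causal quantity can be discontinuous, which is the logic of (b). \citet{graham2026} prove discontinuity for functionals in instrumental-variable and proximal models. Feeding $h(X)$ to the children of $X$ is the operation known as a modified treatment policy \citep{haneuse2013}. We use it to carry out the classical local perturbation in an arbitrary diagram.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Thm.~\ref{thm:main}}
\label{app:main}

\textbf{Thm.~\ref{thm:main}(a) restated.} Selection by mass jumps if and only if it is not constant. Two atoms with different, identified effects make it non-constant for all large $n$, and for all $n>0$ if both have maximal prior mass.

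\begin{proof}
The scores are positive exactly on the countable set of atoms. They are summable, so a maximum exists and is attained only at atoms. Thus $\hat\Psi$ takes countably many values. Suppose $\hat\Psi(P_0)\ne\hat\Psi(P_1)$, and put $P_t=(1-t)P_0+tP_1$. By the intermediate value theorem, $t\mapsto\hat\Psi(P_t)$ is discontinuous at some $t\in[0,1]$. Since $\dTV(P_s,P_t)\le|s-t|$, the estimator jumps at $P_t$. A constant estimator clearly does not jump.

Now let $M_0,M_1$ be the two atoms, and take $P=P_{M_i}$. The score of $M_i$ is $\pi(M_i)$. An atom $M$ with $P_M\neq P$ has score $\pi(M)e^{-n\dW(P,P_M)}$. If $\pi(M)\le\pi(M_i)$, this is below $\pi(M_i)$ for every $n>0$. Only finitely many atoms are heavier than $M_i$, and for these it is below $\pi(M_i)$ once $n$ is large. The selected model then has law $P_{M_i}$, so identification gives $\hat\Psi(P_{M_i})=\Psi(M_i)$ for $i=0,1$. These two values differ.
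\end{proof}

\noindent\textbf{Thm.~\ref{thm:main}(b) restated.} If $X\in An_\G(Y)$ and the effect is identified at laws with almost everywhere positive density, then selection by fit jumps at a law with imperfect overlap, along laws of models in $\MM$.

\begin{proof}
\textbf{A model in which $X$ affects $Y$.} Take a directed path $X=V_0\to\dots\to V_r=Y$. Let $U_X$ have density proportional to $s\mapsto|s-x|$, and let the other private latent variables be uniform on $[0,1]$. Define $M$ by
\[
V_i\leftarrow U_{V_i}^{\,1+V_{i-1}}\quad(1\le i\le r),\qquad V\leftarrow U_V\quad\text{for all other }V .
\]
Then $p(x,z)=0$ for all $z$, so overlap is imperfect. Each $V_i$ is almost surely a strictly decreasing function of $V_{i-1}$. Hence, for any fixed $x'\neq x$, we have $\Delta:=|\E_M[Y_{x'}]-\E_M[Y_x]|>0$.

\textbf{The substitution.} Define the continuous map $h_k\colon[0,1]\to[0,1]$ by
\[
h_k(s)=s+(x'-s)\max\{0,\,1-k|s-x|\}.
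\]
Let $M_k\in\MM$ be $M$ with $h_k(X)$ in place of $X$ in the equations of the children of $X$. Run on the same latent variables, $M_k$ and $M$ produce the same data whenever $|X-x|\ge1/k$. Also $h_k(x)=x'$, so $do(x)$ in $M_k$ produces the same outcome as $do(x')$ in $M$. Therefore
\[
\dTV(P_{M_k},P_M)\le P_M\big(|X-x|<1/k\big)\to0,\qquad \Psi(M_k)=\E_M[Y_{x'}].
\]

\textbf{The estimate.} Let $N$ be $M$ or one of the $M_k$. In $N$, each variable has an almost everywhere positive density given its parents, so $P_N$ has one too. The likelihood $L_{P_N}$ is maximized exactly by the models with law $P_N$, so identification gives $\hat\Psi(P_N)=\Psi(N)$. Thus $|\hat\Psi(P_{M_k})-\hat\Psi(P_M)|=\Delta$ for every $k$.
\end{proof}

\begin{remark}[Unbounded variables]
\label{rem:unbounded}
The proof of (a) applies unchanged to any class of real-valued SCMs on which $\Psi$ and $\dW$ are finite. For (b) on the real line, let $U_X$ have density proportional to $|s-x|e^{-s^2}$, let the other latent variables be standard Gaussian, and use $V_i\leftarrow V_{i-1}+U_{V_i}$ along the path. The proof then applies to any class that contains $M$ and the $M_k$ and satisfies the identification hypothesis. It gives $\Delta=|x'-x|$, which can be any positive number.
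\end{remark}

\subsection{Proofs of the supplementary statements}

\textbf{Prop.~\ref{prop:location} restated.} The jump in Thm.~\ref{thm:main}(a) occurs along laws of models in $\MM$. With a measurable mechanism for $X$, it occurs along laws under which $X$ avoids a neighborhood of $x$.

\begin{proof}
Let $f^0_V$ and $f^1_V$ be the mechanisms of the atoms $M_0$ and $M_1$. Take independent copies of the latent variables of both models, and give each $V$ a private Bernoulli$(t)$ variable $B_V$. The equations
\[
V\leftarrow(1-B_V)\,f^0_V(\mathbf{Pa}_V,\mathbf U^0_V)+B_V\,f^1_V(\mathbf{Pa}_V,\mathbf U^1_V)
\]
define a model $N_t\in\MM$ with $P_{N_i}=P_{M_i}$ for $i=0,1$. Coupling the $B_V$ gives $\dTV(P_{N_s},P_{N_t})\le|\V|\,|s-t|$. The intermediate value argument therefore applies to the path $P_{N_t}$.

For the second claim, let $0<\eta<1/2$. Alter the equation of $X$ in each $N_t$ by sending every output in $(x-\eta,x+\eta)$ to a fixed point of $\{x-\eta,x+\eta\}\cap[0,1]$. The coupling bound persists, so it remains to check that the estimates at the two endpoints still differ. The other mechanisms are uniformly continuous, so the endpoint laws move in $\dW$ by at most some $\varepsilon$ that tends to $0$ with $\eta$. Each score then changes by a factor in $[e^{-n\varepsilon},e^{n\varepsilon}]$. At $P_{M_i}$, the scores of atoms with a different law are summable, and each is below that of $M_i$ by the proof of Thm.~\ref{thm:main}(a). Their supremum is thus strictly below it. For small $\eta$, the atom selected at endpoint $i$ still has law $P_{M_i}$, and hence effect $\Psi(M_i)$.
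\end{proof}

\noindent\textbf{Prop.~\ref{prop:stable} restated.} We have $\dTV(\Pi_P,\Pi_Q)\le2nD\,\dTV(P,Q)$, and effect-aligned summaries are continuous in $P$.

\begin{proof}
Put $b=n\,\dW(P,Q)\le nD\,\dTV(P,Q)$. The triangle inequality gives $e^{-b}L_P\le L_Q\le e^{b}L_P$, and so $Z_Q\le e^bZ_P$. (These two steps also appear in \citealp{bellot2026}.) Hence $\Pi_Q\ge e^{-2b}\Pi_P$, and $\Pi_P(A)-\Pi_Q(A)\le1-e^{-2b}\le2b$ for every measurable $A$. Taking $A=\Psi^{-1}(C)$ for Borel sets $C$ shows that the posterior law of $\Psi$ is continuous in $P$ in total variation, and therefore weakly.
\end{proof}

\end{document}
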